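# Asymptotic normality of principal component projections at most thresholds, without an eigenvalue gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for functional principal component projections assume a gap after the last retained eigenvalue. We prove asymptotic normality without one, for finite-rank linear functionals whose first-order part is not negligible. The data are i.i.d., centered and sub-Gaussian, with nondegenerate fourth moments. The result holds for every covariance operator, at all but a vanishing proportion of eigenvalue thresholds, provided the effective dimension is at most $N/\log^7N$. When it is at most $\sqrt N/\log^3N$, one may center at the population projection. In a regular polynomial-decay model with i.i.d. symmetric standardized scores, suitable quadratic forms are asymptotically normal for every number of components between $\sqrt N$ and $N/\log^8N$, even if the cut splits a repeated eigenvalue.

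*Keywords:* Functional data analysis; Repeated eigenvalues; Principal components; Projection; Martingale central limit theorem

## 1. Introduction

Functional principal component analysis (FPCA) replaces each of $N$ curves by its projection onto the leading $J$ eigenfunctions of the sample covariance operator. The classical expansions for individual eigenfunctions require distinct eigenvalues (Hall and Hosseini-Nasab, 2006). Following work on regression by Hörmann and Kidziński (2015) and Reimherr (2015), Petrovich and Reimherr (2017) obtained a stochastic expansion and asymptotic normality for the whole projection. They need a gap only between $\lambda_J$ and $\lambda_{J+1}$.

This last gap is a real obstacle. If $J$ is fixed and $\lambda_J=\lambda_{J+1}$, the limit is not normal (Anderson, 1963; Dauxois et al., 1982). If $J$ grows, a perturbation argument needs the relative gap to exceed $N^{-1/2}$. Under polynomial decay that gap is about $1/J$, so the argument stops at $J\approx\sqrt N$. Jirak and Wahl (2023, 2024) reach this boundary up to logarithms. The normal approximation of Koltchinskii and Lounici (2016) and the expansions of Bae and Polonik (2026) also concern separated parts of the spectrum.

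The closest results without separation come from random matrix theory, with independent coordinates and dimension proportional to $N$. Silverstein (1990) treats spectral projections when the covariance is the identity. Bai et al. (2007) and Yang (2020) allow other covariances but study smooth spectral functions. Recent local laws replace independence by concentration of quadratic forms (Fan et al., 2026; Ma and Misiakiewicz, 2026). Our general theorem uses neither property, and no local law.

We show that normality is typical for every spectrum and persists almost up to $N$ components. Spectral scales coarser than $N^{-1/2}$ produce Gaussian fluctuations whether or not they can be linearized, and finer scales contribute little. Only the scale $N^{-1/2}$ itself can spoil normality. At most thresholds, however, its contribution is either small or overwhelmed by those of many coarser scales.

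Several ingredients are borrowed. Martingale decompositions of resolvents are standard (Bai et al., 2007), and our control of the conditional variance is a discrete relative of the second order Poincaré inequality of Chatterjee (2009). Spectral averaging goes back to Wegner (1981). A variance that accumulates over scales is familiar from eigenvalue counts (Costin and Lebowitz, 1995).

## 2. Background

Let $X,X_1,\dots,X_N$ be i.i.d., mean zero, square integrable elements of a real separable Hilbert space $\mathcal H$. Write
$$C=E(X\otimes X)=\sum_j\lambda_jv_j\otimes v_j,\qquad \hat C=\frac1N\sum_iX_i\otimes X_i=\sum_j\hat\lambda_j\hat v_j\otimes\hat v_j,$$
with eigenvalues in nonincreasing order. Restricting $\mathcal H$, we take all $\lambda_j>0$. The scores are $\xi_j=\langle X,v_j\rangle$. For operators, $\langle\cdot,\cdot\rangle$ is the trace pairing, $\|\cdot\|_{\mathcal S}$ the Hilbert–Schmidt norm and $\|\cdot\|$ the operator norm. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

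We retain the components whose eigenvalues exceed a threshold $t$:
$$\hat P_t=\sum_{\hat\lambda_j>t}\hat v_j\otimes\hat v_j,\qquad P_t=\sum_{\lambda_j>t}v_j\otimes v_j .$$
Thresholds range over $[\tau,2\tau]$. The effective dimension at this level is
$$d=1+\sum_j\min(\lambda_j/\tau,1).$$
If $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$ and $\tau\to0$, then $d$ has the order of the rank of $P_t$.

We study $\langle\hat P_t,B\rangle$ for self-adjoint $B$ of finite rank, which includes the bilinear forms $\langle\hat P_tx,y\rangle$. Directions far from the cut fluctuate less, so we use weighted norms. With $\omega_j=\min(\lambda_j/\tau,\tau/\lambda_j)$ and $B_{jk}=\langle Bv_j,v_k\rangle$, put
$$\|x\|_\tau^2=\sum_j\omega_j\langle x,v_j\rangle^2,\qquad \|B\|_\tau^2=\sum_{j,k}\omega_j\omega_kB_{jk}^2 .$$

## 3. Theoretical results

We make two assumptions, with a constant $\kappa\ge1$.

**Assumption 3.1.** For all $u\in\mathcal H$ and $p\ge2$, $\|\langle X,u\rangle\|_p\le\kappa\sqrt p\,\|C^{1/2}u\|$.

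**Assumption 3.2.** For all $t>0$ and all self-adjoint Hilbert–Schmidt $B$,
$$\operatorname{Var}\langle BX,X\rangle\ge\kappa^{-1}\sum_{\lambda_j>t\ge\lambda_k}\lambda_j\lambda_kB_{jk}^2 .$$

Neither assumption restricts the eigenvalues. Both hold for independent, uniformly sub-Gaussian standardized scores, and hence for all Gaussian data. They are preserved, with a new $\kappa$, when $X$ is multiplied by an independent bounded positive scalar. They are stronger than the distributional conditions of Petrovich and Reimherr (2017), which also allow dependent observations.

In the main result the law of $X$, the level $\tau$ and the subspace $\mathcal W$ may all vary with $N$.

**Theorem 3.1.** *For each $\kappa$ and $r$ there are $c>0$ and $\varepsilon_N\to0$ with the following property. Let Assumptions 3.1 and 3.2 hold, let $d\le N/\log^7N$, and let $\mathcal W\subset\mathcal H$ have dimension $r$. There are nonrandom operators $0\le Q_t\le1$ and a set $\mathcal T\subset[\tau,2\tau]$ of measure at least $(1-\varepsilon_N)\tau$ such that, for every $t\in\mathcal T$ and every self-adjoint $B$ with range in $\mathcal W$ and $\|B\|_\tau=1$,*
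$$\sqrt N\langle\hat P_t-Q_t,B\rangle=\frac1{\sqrt N}\sum_{i=1}^Nm_i+\mathcal R,\qquad m_i=\langle H_i,X_i\otimes X_i-C\rangle .$$
*Here the operator $H_i$ is a function of $X_1,\dots,X_{i-1}$. With $V^2=N^{-1}\sum_iE(m_i^2\mid X_1,\dots,X_{i-1})$ and $\sigma^2=EV^2$,*

1. $P\{|\mathcal R|>\varepsilon_N(1+\sigma)\}\le\varepsilon_N$;
2. $\|V^2-\sigma^2\|_2\le\varepsilon_N(1+\sigma)^2$ *and* $\|m_i\|_4\le\log^2N$;
3. $\sigma\ge c\|P_tB(1-P_t)\|_\tau-\varepsilon_N$.

**Corollary 3.1.** *Fix $c_0>0$. In the setting of Theorem 3.1, suppose that*
$$\|P_tB(1-P_t)\|_\tau\ge c_0 . \tag{1}$$
*Then*
$$\sup_u\Big|P\big\{\sqrt N\langle\hat P_t-Q_t,B\rangle\le\sigma u\big\}-\Phi(u)\Big|\to0,$$
*uniformly over all such laws, levels, subspaces, thresholds $t\in\mathcal T$ and operators $B$. If $\|B\|_{\mathcal S}\le e^{\sqrt N}$, then $Q_t$ may be replaced by $E\hat P_t$.*

Condition (1) involves no gap. It asks that $B$ have some weight on the block that carries the classical linear term. Without it the limit can be chi-square even for a fixed simple eigenvalue. The exceptional thresholds cannot be dispensed with either: if $t$ equals a fixed simple eigenvalue, its eigenfunction is retained about half the time.

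For an example, let $\lambda_j\asymp j^{-\alpha}$, with any pattern of ties, and let $\tau\to0$. Take $B$ proportional to $x\otimes y+y\otimes x$, where $x$ has nonnegative coefficients and $\langle y,v_j\rangle\asymp j^{-a}$ with $1<2a<\alpha+1$. Both sides of the cut carry a fixed share of $\|y\|_\tau^2$, so (1) holds throughout $[\tau,2\tau]$.

Below $\sqrt N$ the bias is negligible, and we obtain inference that is uniform over spectra.

**Corollary 3.2.** *If $d\le\sqrt N/\log^3N$, then Theorem 3.1 and Corollary 3.1 hold with $Q_t=P_t$.*

*Suppose also that (1) holds throughout $[\tau,2\tau]$. Draw $t$ uniformly from this interval, independently of the data, and compute $\langle\hat P_t,B\rangle$ from each of $k\ge2$ independent samples of size $N$, with $k$ fixed. The Student interval based on these values has asymptotically exact coverage for $\langle P_t,B\rangle$, uniformly over the laws, levels and operators satisfying these conditions.*

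This range cannot extend beyond order $\sqrt N$, since even a well separated spike has bias of order $d/N$ (see Koltchinskii and Lounici, 2016).

Our last result has no exceptional set and concerns a prescribed number of components. Let $\hat P_{[J]}=\sum_{j\le J}\hat v_j\otimes\hat v_j$, with sample ties resolved uniformly at random.

**Theorem 3.2.** *Fix a law for which the $\xi_j/\sqrt{\lambda_j}$ are i.i.d., symmetric and sub-Gaussian. Suppose that $j^\alpha\lambda_j$ has a positive finite limit, and that for some integer $m\geq1$ and some $c>0$,*
$$\lambda_j-\lambda_{j+m}\ge cj^{-\alpha-1}\quad\text{for all }j.$$
*Let $\langle x,v_j\rangle^2\asymp j^{-\beta}$ with $1<\beta\le\alpha$. For every sequence with $\sqrt N\le J\le N/\log^8N$ there are constants $\varsigma_N>0$ such that*
$$\frac{\langle\hat P_{[J]}x,x\rangle-E\langle\hat P_{[J]}x,x\rangle}{\varsigma_N}\xrightarrow{d}N(0,1).$$

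Multiplicities up to $m$ are allowed, and so is $\lambda_J=\lambda_{J+1}$. In this model a tie at the cut, which destroys normality for fixed $J$, no longer does so once $J\ge\sqrt N$.

## 4. Proofs

Rescale so that $\tau=1$, put $\ell=\log N$, and take $N$ large. The letter $K$ denotes constants depending only on $\kappa$ and $r$. Set $s=K_0/\sqrt N$, where $K_0$ is a sufficiently large constant of this kind. Inner products are extended bilinearly to complex vectors, while norms remain Hermitian.

We use three published results.

* **Koltchinskii and Lounici (2017, Theorem 9).** Suppose a centered vector with covariance $\Sigma$ satisfies Assumption 3.1. Let $u\ge1$ and $a=(\operatorname{tr}\Sigma/\|\Sigma\|+u)/N$. Then $\|\hat\Sigma-\Sigma\|\le K\|\Sigma\|\max(\sqrt a,a)$ with probability at least $1-e^{-u}$.
* **Rio (2009).** Martingale differences satisfy $\|\sum\zeta_i\|_p^2\le(p-1)\sum\|\zeta_i\|_p^2$ for $p\ge2$. Hence, if $U$ is a function of the sample and $U_j$ does not depend on $X_j$,
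$$\|U-EU\|_p\le2\sqrt p\,\Big(\sum_j\|U-U_j\|_p^2\Big)^{1/2}. \tag{2}$$
* **Heyde and Brown (1970).** A martingale sum $\sum\zeta_i$ with variance one and total conditional variance $W$ is within $K\{\sum E\zeta_i^4+E(W-1)^2\}^{1/5}$ of $N(0,1)$ in Kolmogorov distance.

### 4.1. Resolvent bounds

Let $x_1,\dots,x_r$ be a basis of $\mathcal W$ that is orthonormal for $\|\cdot\|_\tau$. Put $T=\max(C,1)$ in the spectral sense, and write $y^-=(1-P_1)y$. Define
$$\|u\|_*=\inf\{\|T^{1/2}u'\|+\|y\|_\tau:\ u=u'+y^-,\ y\in\mathcal W+i\mathcal W\}.$$
Then $\|C^{1/2}u\|\le\|u\|_*\le\|T^{1/2}u\|$. Call a nonnegative compact operator $A$ *admissible* if
$$|\langle(A-C)u,u'\rangle|\le\ell^{-3}\|u\|_*\|u'\|_*\quad\text{for all }u,u'. \tag{3}$$

The vector $Y=(T^{-1/2}X,\langle X,x_1^-\rangle,\dots,\langle X,x_r^-\rangle)$ has a covariance of norm at most $1+r$ and trace at most $d+r$. Apply the Koltchinskii–Lounici bound to $Y$. For $|I|\le2$ it shows that $N^{-1}\sum_{i\notin I}X_i\otimes X_i$ is admissible except with probability $\exp(-N\ell^{-7})$. Let $A_I$ be this operator when it is admissible, and let $A_I=C$ otherwise. Thus $A_I$ is always admissible.

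For admissible $A$, define
$$G=(A-z)^{-1},\qquad R_w(z)=1+\|A^{1/2}Gw\|^2,\qquad \Gamma(z)=\frac dN+\frac1N\sum_{j\le4d}\frac1{|\lambda_j(A)-z|}.$$
Throughout, $w$ denotes an element of $\mathcal W$ with $\|w\|_\tau=1$. A subscript $I$ refers to $A_I$ and a superscript $0$ to $C$. In expectations without a subscript we use $A_\emptyset$. With $p_\eta(u)=\eta/(u^2+\eta^2)$ and $z=t+i\eta$,
$$\eta\{R_w(z)-1\}=\langle Ap_\eta(A-t)w,w\rangle=\operatorname{Im}\{z\langle Gw,w\rangle\}. \tag{4}$$

**Lemma 4.1.** *Let $A$ be admissible, $1/2\le|z|\le3$, and $\eta=\operatorname{dist}(z,[0,\infty))>0$. Then*

(a) $T\le2(A+1)$ *and* $\langle A(A+1)^{-2}w,w\rangle\le K$;

(b) $\|Gw\|_*^2\le KR_w\le K\eta^{-2}$ *and* $|\langle(G-G^0)w,w\rangle|\le K\ell^{-3}\eta^{-2}$;

(c) $\|C^{1/2}GC^{1/2}\|\le K/\eta$, *and* $\|C^{1/2}Gu\|^2\le K\eta^{-1}\langle|G|u,u\rangle$ *for real $u$*;

(d) $\operatorname{tr}(C|G|)\le KN\Gamma(z)$ *if* $\operatorname{Re}z\in[1,2]$.

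**Proof.** By (3), $C-T/8\le A\le C+T/8$. Since $T\le C+1$, we get $T\le2(A+1)$. Also $\|A^{1/2}u\|\le2\|u\|_*$. Each term on the right of
$$(A+1)^{-1}w=(A+1)^{-1}(w-w^-)+w^--(A+1)^{-1}Aw^-$$
has bounded $*$-norm, because $\|T^{-1/2}(w-w^-)\|\le1$ and $\|w^-\|_*\le1$. This proves (a).

The identity $zG=(A+1)^{-1}\{(z+1)AG-1\}$ now gives $\|Gw\|_*^2\le KR_w$. The rest of (b) and (c) follows from (a), (3), the resolvent identity, and the bound $(\lambda+1)/|\lambda-z|\le K/\eta$ for $\lambda\ge0$.

If $j>4d$, then $\lambda_j<1/4$ and so $\lambda_j(A)\le1/2$. Any projection $\Pi$ onto eigenvectors of $A$ with eigenvalues at most $1/2$ satisfies
$$\operatorname{tr}(C\Pi)\le\operatorname{tr}(CT^{-1})\|T^{1/2}\Pi T^{1/2}\|\le3d.$$
For the first $4d$ eigenvectors use $C\le2(A+1)$. This proves (d). ∎

We also have $|\langle X,u\rangle|\le\|Y\|\|u\|_*$. With Lemma 4.1, this shows that the variables integrated below have moments of each fixed order bounded by powers of $N$. Events of probability $O(e^{-\ell^2})$ therefore change their fixed-order norms by $O(N^{-10})$. We call such events *negligible* and omit their contributions.

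Next we smooth the cut at scale $s$. Let
$$f(\lambda)=\frac12+\frac1\pi\Big(\arctan u+\frac u{1+u^2}\Big),\quad u=\frac{\lambda-t}s,\qquad g_t=\frac{f-f(0)}{1-f(0)}.$$
Since $f'(\lambda)=2/\{\pi s(1+u^2)^2\}$,
$$|g_t(\lambda)-1_{\{\lambda>t\}}|\le Ks\lambda p_s(\lambda-t),\qquad\lambda\ge0. \tag{5}$$
Consider the polygonal path through $t+is$, $t+i$, $-1+i$ and $-1$. On it define the measure
$$\nu_t=\frac{dz/(\pi i)+(s/\pi)\delta_{t+is}}{1-f(0)}.$$
Direct integration gives
$$g_t(\lambda)=1+\operatorname{Re}\int\frac{\nu_t(dz)}{\lambda-z}. \tag{6}$$
Off the first segment, $|\lambda-z|\asymp1+\lambda$, so $R_w\le K$ there. On the whole path, $|G(z)|\le K|G(t+is)|$. We set $Q_t=Eg_t(A_\emptyset)$.

The spectral mass of $\mathcal W$ near $t$ is measured by the nonnegative $r\times r$ matrix $D_t$ with quadratic form
$$D_t(w)=E\langle A\,\chi(A-t)w,w\rangle,\qquad \chi=p_s+\int_s^1p_\eta\,\frac{s\,d\eta}{\eta^2}.$$
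Note that $\int\chi\le2\pi$ and $\chi(u)\le Ks\ell/u^2$. By (4),
$$s\int\eta^{-1}ER_w\,d|\nu_t|\le KD_t(w)+Ks\ell. \tag{7}$$

Call $t\in[1,2]$ *$L$-regular* if
$$E\Gamma(t+is)\le\gamma:=\frac{L\ell d}N,\qquad \sum_{a\le r}\int ER_{x_a}\,d|\nu_t|\le L\ell,\qquad \operatorname{tr}D_t\le L.$$
By Fubini's theorem and Lemma 4.1(a), the three left sides have integrals over $[1,2]$ at most $K\ell d/N$, $K\ell$ and $K$. The irregular thresholds therefore have measure at most $K/L$.

### 4.2. Expansion at a regular threshold

For $j\notin I$ write $Ij=I\cup\{j\}$, and put
$$q=N^{-1}\langle G_{Ij}X_j,X_j\rangle,\qquad \hat q=N^{-1}\langle|G_{Ij}|X_j,X_j\rangle .$$
Unless one of the two operators was replaced by $C$,
$$G_I=G_{Ij}-\frac{G_{Ij}X_j\otimes G_{Ij}X_j}{N(1+q)}. \tag{8}$$
In that case the eigenvalues interlace, and $1+q=\prod_k(\lambda_k(A_I)-z)/(\lambda_k(A_{Ij})-z)$. Taking arguments at $z=t+i\eta$ gives
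$$\sum_k\int_{\lambda_k(A_{Ij})}^{\lambda_k(A_I)}p_\eta(\lambda-t)\,d\lambda=\arg(1+q)\le\pi|q|. \tag{9}$$

**Lemma 4.2.** *Fix $L$, let $t$ be $L$-regular, and delete at most two observations. Outside a negligible event, $\hat q\le1/2$ along the whole path. At each point of the path,*
$$\|\hat q\|_8+\|\Gamma_I(t+is)\|_8\le K\gamma,\qquad \|R_{w,I}\|_8\le K\,ER_w .$$

**Proof.** Inequality (2) and the triangle inequality yield the following principle for nonnegative variables $U_I$ that do not depend on the observations in $I$:
$$\|U_I-U_{Ij}\|_p\le\frac{\|U_{Ij}\|_p}{10\sqrt{pN}}\ \ (|I|\le1)\quad\Longrightarrow\quad\|U_I\|_p\le2EU_\emptyset\ \ (|I|\le2). \tag{10}$$

Let $z=t+i\eta$ with $s\le\eta\le1$. Condition on everything but $X_j$ and diagonalize $|G_{Ij}|$. Assumption 3.1 and Lemma 4.1(d) give $\|\hat q\|_p\le Kp\|\Gamma_{Ij}\|_p$. The derivative of $|\lambda-z|^{-1}$ is at most $p_\eta(\lambda-t)/\eta$ in absolute value, so (9) gives
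$$\|\Gamma_I-\Gamma_{Ij}\|_p\le\frac{Kp}{N\eta}\|\Gamma_{Ij}\|_p,\qquad 2\le p\le\ell^2.$$
The replacement event, of probability $O(\exp(-N\ell^{-7}))$, is harmless for all these $p$.

If $K_0$ is large, (10) applies with $(p,\eta)=(8,s)$ and with $(p,\eta)=(\ell^2,\ell^3s)$. The first choice gives the asserted moments of $\hat q$ and $\Gamma_I$. For the second, use
$$\Gamma(t+i\ell^3s)\le\Gamma(t+is)\le\ell^3\Gamma(t+i\ell^3s)$$
to obtain $\|\hat q(t+is)\|_{\ell^2}\le K\ell^5\gamma\le KL/\ell$. Markov's inequality proves the first assertion.

Finally, (4), (8) and Lemma 4.1(b) give $\|R_{w,I}-R_{w,Ij}\|_8\le K(N\eta)^{-1}\|R_{w,Ij}\|_8$ on the first segment, and (10) applies again. Elsewhere $1\le R_w\le K$. ∎

Write $B=\sum_{a\le r}\beta_aw_a\otimes w_a$ with $w_a\in\mathcal W$ and $\|w_a\|_\tau=1$. The $w_a$ need not be orthogonal. Let $E_i$ denote expectation given $X_1,\dots,X_i$, and set
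$$\nabla_I=-\sum_a\beta_a\operatorname{Re}\int G_Iw_a\otimes G_Iw_a\,d\nu_t,\qquad H_i=E_{i-1}\nabla_i .$$
These operators do not depend on the decomposition of $B$. Define also
$$\varrho=\sum_a|\beta_a|D_t(w_a),\qquad \Sigma_h^2=\sum_{\lambda_j>t+h}\ \sum_{\lambda_k<t-h}\frac{\lambda_j\lambda_kB_{jk}^2}{(\lambda_j-\lambda_k)^2}.$$
The quantity $\varrho$ measures the contribution of the scale $s$, and $\Sigma_h$ that of the scales above $h$.

**Lemma 4.3.** *Fix $L$, $L'$ and $h\in(0,1/4]$. Uniformly over $L$-regular $t$ and $\sum|\beta_a|\le L'$,*

(a) $E\big|\sqrt N\langle1_{(t,\infty)}(A_\emptyset)-Q_t,B\rangle-N^{-1/2}\sum_im_i\big|\le K\varrho+o(1)$;

(b) $\|V^2-\sigma^2\|_2\le K(\varrho\sigma+\varrho^2)+o(1)(1+\sigma)$, *and* $\|m_i\|_4=O(\ell)$;

(c) $\Sigma_h^2\le K\sigma^2+o(1)$.

*The constants $K$ do not depend on $L$, $L'$ or $h$.*

**Proof.** (a) Put $F_I=\langle g_t(A_I)-g_t(C),B\rangle$. By (6), (8) and Lemma 4.2,
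$$\big\|N(F_\emptyset-F_i)-\langle\nabla_iX_i,X_i\rangle\big\|_2\le K\gamma\sum_a|\beta_a|\int ER_{w_a}\,d|\nu_t|=O(\gamma\ell)=o(1).$$
Now $F_\emptyset-EF_\emptyset=\sum_i(E_i-E_{i-1})(F_\emptyset-F_i)$ and $(E_i-E_{i-1})\langle\nabla_iX_i,X_i\rangle=m_i$. Orthogonality of martingale differences gives
$$\Big\|\sqrt N(F_\emptyset-EF_\emptyset)-N^{-1/2}\sum_im_i\Big\|_2=o(1).$$
By (5), replacing $g_t$ with the indicator costs at most $K\sqrt Ns\varrho\le K\varrho$ in $L^1$.

(b) Assumption 3.1, Lemma 4.2 and regularity give $\|m_i\|_4=O(\ell)$.

Let $\mathcal L$ be the Hilbert space of centered square integrable functions of an independent copy $X$. Let $\psi_I=\langle\nabla_I,X\otimes X-C\rangle\in\mathcal L$. For $j<i$ put
$$V_i=\|E_{i-1}\psi_i\|_{\mathcal L},\qquad V_{ij}=\|E_{i-1}\psi_{ij}\|_{\mathcal L}.$$
Then $V^2=N^{-1}\sum V_i^2$, and $V_{ij}$ does not depend on $X_j$.

For $\phi\in\mathcal L$ of norm at most one, the bilinear form $\Theta(u,u')=E_X\{\phi(X)\langle X,u\rangle\langle X,u'\rangle\}$ satisfies
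$$|\Theta(u,u')|\le K\|C^{1/2}u\|\|C^{1/2}u'\|.$$
Put $u=G_{ij}w$, $y=G_{ij}X_j$ and $\theta=\langle X_j,u\rangle/\{N(1+q)\}$. By (8),
$$\Theta(G_iw,G_iw)-\Theta(u,u)=-2\theta\,\Theta(y,u)+\theta^2\Theta(y,y). \tag{11}$$
Lemma 4.1(c) gives $\|C^{1/2}y\|^2\le KN\hat q/\eta$. Take the supremum over $\phi$ in (11) and integrate along the path. Hölder's inequality and Lemma 4.2 yield
$$\big\|\,\|\psi_i-\psi_{ij}\|_{\mathcal L}\big\|_4^2=O\Big(\frac{\gamma\ell^2}{Ns}\Big)=o(N^{-1/2}). \tag{12}$$

A better bound holds if $\phi$, possibly random, does not depend on $X_j$. Then $\Theta(y,u)$ is conditionally a linear form in $X_j$, and its conditional $L^8$ norm is at most
$$K\|C^{1/2}G_{ij}C^{1/2}\|\,\|C^{1/2}u\|\le K\eta^{-1}R_{w,ij}^{1/2}.$$
Both terms in (11) now have $L^4$ norm at most $K\,ER_w/(N\eta)$. By (7),
$$\|\langle\phi,\psi_i-\psi_{ij}\rangle_{\mathcal L}\|_4\le KN^{-1/2}\{\varrho+o(1)\}. \tag{13}$$

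Choose $\phi=E_{i-1}\psi_{ij}/V_{ij}$, or $\phi=0$ if $V_{ij}=0$. Then
$$V_i^2-V_{ij}^2=2V_{ij}\,E_{i-1}\langle\phi,\psi_i-\psi_{ij}\rangle_{\mathcal L}+\|E_{i-1}(\psi_i-\psi_{ij})\|_{\mathcal L}^2 .$$
By (12), $\|V_{ij}\|_4\le\|V_i\|_4+o(1)$. Thus (2), (12) and (13) show that $\delta_i=\|V_i^2-EV_i^2\|_2$ satisfies
$$\delta_i\le K\{\varrho+o(1)\}\|V_i\|_4+o(1).$$
Since $\|V_i\|_4\le\|V_i\|_2+\sqrt{\delta_i}$, we get $\delta_i\le K(\varrho\|V_i\|_2+\varrho^2)+o(1)(1+\|V_i\|_2)$. Averaging over $i$ proves (b).

(c) Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $C$ above $t+h$ and below $t-h$. Jensen's inequality and Assumption 3.2 give
$$\sigma^2\ge\|E\psi_1\|_{\mathcal L}^2\ge\kappa^{-1}\|C^{1/2}\Pi_+(E\nabla_1)\Pi_-C^{1/2}\|_{\mathcal S}^2 .$$
On the path, $\|T^{1/2}G^0\Pi_\pm C^{1/2}\|\le K/h$. The resolvent identity and (3) therefore give
$$\|C^{1/2}\Pi_\pm(G_1-G^0)w\|\le Kh^{-1}\ell^{-3}R_{w,1}^{1/2}.$$
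By regularity, replacing $E\nabla_1$ with $\nabla^0$ changes the Hilbert–Schmidt norm above by $O(\ell^{-2})$. By (6),
$$\nabla^0_{jk}=B_{jk}\,\frac{g_t(\lambda_j)-g_t(\lambda_k)}{\lambda_j-\lambda_k},$$
and the numerator exceeds $1/2$ for the relevant pairs. ∎

### 4.3. The coarse scales dominate at most thresholds

Write $B=\sum_{a,a'}b_{aa'}x_a\otimes x_{a'}$ and $\mathbf x_j=(\langle x_a,v_j\rangle)_{a\le r}$. Then
$$\|b\|_{\mathcal S}=\|B\|_\tau=1,\qquad B_{jk}=\mathbf x_j^\top b\,\mathbf x_k,\qquad \sum_j\omega_j\mathbf x_j\mathbf x_j^\top=1.$$

**Lemma 4.4.** *For fixed $h\in(0,1/4]$, uniformly in $t\in[1,2]$ and $b$,*
$$\iint_{1\le v\le t-2h,\ t+2h\le u\le2}\frac{\operatorname{tr}(bD_ubD_v)}{(u-v)^2}\,du\,dv\le K\Sigma_h^2+o(1).$$

**Proof.** Let $\Delta\subset[1,2]$ be an interval, let $\Delta'$ be its $h/2$-neighborhood, and put $\eta=1/\ell$. The tail bounds for the kernels give, uniformly in $\lambda\ge0$,
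$$\lambda\int_\Delta \chi(\lambda-u)\,du\le K\lambda\int_{\Delta'}p_\eta(\lambda-u)\,du+\frac{o(1)\lambda}{(1+\lambda)^2},$$
$$\lambda\int_{\Delta'}p_\eta(\lambda-u)\,du\le K1_{\{\operatorname{dist}(\lambda,\Delta)<h\}}+\frac{o(1)\lambda}{(1+\lambda)^2}.$$
Apply the first inequality to $A_\emptyset$ and the second to $C$. By (4) and Lemma 4.1(b), passing from $A_\emptyset$ to $C$ in their common term costs $O(1/\ell)$. Hence, as matrices,
$$\int_\Delta D_u\,du\le K\sum_{\operatorname{dist}(\lambda_j,\Delta)<h}\mathbf x_j\mathbf x_j^\top+o(1).$$

Cut each range of integration into intervals of length $h$, the last possibly shorter. The form $\operatorname{tr}(bDbD')$ is increasing in each nonnegative argument, and it equals $B_{jk}^2$ at $D=\mathbf x_j\mathbf x_j^\top$, $D'=\mathbf x_k\mathbf x_k^\top$. Each eigenvalue is within $h$ of at most four intervals. The pairs that occur satisfy $\lambda_j>t+h$, $1/2\le\lambda_k<t-h$ and $\lambda_j-\lambda_k\le2(u-v)$. Summing over pairs of intervals proves the claim. ∎

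**Lemma 4.5.** *For a measurable set $F\subset[1,2]$ let*
$$\Lambda_F(t)=\iint_{u,v\in F,\ u\ge t+2h,\ v\le t-2h}\frac{du\,dv}{(u-v)^2}.$$
*Given $a,\Lambda>0$, for all sufficiently small $h$ the set $\{t\in F:\Lambda_F(t)\le\Lambda\}$ has measure at most $a$ for every $F$.*

**Proof.** Call this set $F'$ and suppose $|F'|>a$. For a dyadic interval $\Delta$ of length $2^{-n}$, the triples $v<t<u$ in $F'\cap\Delta$ with both spacings at least $2h$ have measure at least $(|F'\cap\Delta|-8h)_+^3/6$. The sum of $4^n$ over the generations in which $u$ and $v$ share an interval is at most $\frac43(u-v)^{-2}$. Jensen's inequality within each generation therefore gives
$$\Lambda\ge\int_{F'}\Lambda_F(t)\,dt\ge\frac18\sum_{n\ge0}(a-2^{n+3}h)_+^3 .$$
The right side tends to infinity as $h\to0$. ∎

**Proof of Theorem 3.1.** Fix $\varepsilon\in(0,1/2)$, and choose $L$ so that the irregular thresholds have measure at most $\varepsilon$. By compactness there are $\delta>0$ and a partition of $\{D\ge0:\operatorname{tr}D\le L\}$ into $n$ Borel cells such that
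$$\operatorname{tr}\{b(D+\delta)b(D+\delta)\}\le\operatorname{tr}(bD'bD'')+\varepsilon^2 \tag{14}$$
whenever $D,D',D''$ share a cell and $\|b\|_{\mathcal S}=1$. Divide the regular thresholds into sets $F_1,\dots,F_n$ according to the cell of $D_t$.

Apply Lemma 4.5 to each set, with $a=\varepsilon/n$, $\Lambda=\varepsilon^{-2}$ and some $h\le\varepsilon^3$, and discard the exceptional points. Discard also those $t$ for which $\sum_{|\lambda_j-t|\le h}\omega_j|\mathbf x_j|^2>\varepsilon^2$. This sum has integral at most $2hr$, so the total measure discarded is at most $K\varepsilon$.

For a remaining $t$, inequality (14) and Lemma 4.4 give, simultaneously for all $b$,
$$\operatorname{tr}\{b(D_t+\delta)b(D_t+\delta)\}\le\varepsilon^2\{1+K\Sigma_h^2+o(1)\}.$$
Diagonalize $(D_t+\delta)^{1/2}b(D_t+\delta)^{1/2}=\sum_a\vartheta_ae_ae_a^\top$, and take $w_a$ with coordinates proportional to $(D_t+\delta)^{-1/2}e_a$. This decomposition of $B$ has $\varrho\le\sum|\vartheta_a|$ and $\sum|\beta_a|\le\sqrt r(L+\delta)/\delta$. The left side of the last display is $\sum\vartheta_a^2$. With Lemma 4.3(c), we conclude that for large $N$,
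$$\varrho\le K\varepsilon(1+\sigma). \tag{15}$$

Parts (a) and (b) of Lemma 4.3, and Markov's inequality, now give assertions 1 and 2 with $K\sqrt\varepsilon$ in place of $\varepsilon_N$. For $\lambda_j>\lambda_k$ we have $\omega_j\omega_k\le\lambda_j\lambda_k/(\lambda_j-\lambda_k)^2$. Also $\sum_k\omega_kB_{jk}^2\le|\mathbf x_j|^2$. Hence
$$\|P_tB(1-P_t)\|_\tau^2\le\Sigma_h^2+2\varepsilon^2,$$
and Lemma 4.3(c) gives assertion 3. The required sample size depends only on $\varepsilon$, $\kappa$ and $r$. Letting $\varepsilon$ decrease slowly with $N$ completes the proof. ∎

**Proof of Corollary 3.1.** By (1) and assertion 3, $\sigma$ is bounded away from zero. Assertion 2 and the Heyde–Brown bound give the normal approximation for the martingale, and assertion 1 transfers it to the projection. By Lemma 4.3(a) and (15),
$$\sqrt N|\langle E\hat P_t-Q_t,B\rangle|\le o(1)(1+\sigma)+K\sqrt N\|B\|_{\mathcal S}\exp(-N\ell^{-7}),$$
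which proves the last claim. ∎

**Proof of Corollary 3.2.** Discard a further set of measure $K/L$ so that $\sum_a\int R^0_{x_a}\,d|\nu_t|\le L\ell$. By exchangeability and the independence of $G_1$ and $X_1$, up to negligible terms,
$$E\langle(G_\emptyset-G^0)w,w\rangle=-E\langle(X_1\otimes X_1-C)(G_\emptyset-G_1)w,G^0w\rangle .$$
By (8), the right side equals
$$E\left[\frac{\langle X_1,G_1w\rangle}{1+q}\Big\{q\langle X_1,G^0w\rangle-\frac1N\langle CG_1X_1,G^0w\rangle\Big\}\right].$$
Since $\|C^{1/2}G_1C^{1/2}\|\le KN\Gamma_1(t+is)$, Lemma 4.2 bounds its modulus by $K\gamma(R_w^0\,ER_w)^{1/2}$. Integrating along the path gives
$$\langle Q_t-g_t(C),B\rangle=O(\gamma\ell)=o(N^{-1/2}).$$

At most $2d$ eigenvalues exceed $1/2$, so the thresholds within $\ell s$ of an eigenvalue have measure $O(d\ell s)=o(1)$. By (5), the integral of $\sum_a\langle|g_t(C)-P_t|x_a,x_a\rangle$ over the other thresholds is at most $Ks/\ell$. Outside a set of vanishing measure, $\langle g_t(C)-P_t,B\rangle$ is therefore $o(N^{-1/2})$ for all $B$. This proves the first claim.

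The random threshold lies in $\mathcal T$ with probability tending to one. Given such a threshold, the $k$ standardized estimates converge uniformly to independent standard normal variables. The coverage statement follows. ∎

### 4.4. A prescribed number of components

**Proof of Theorem 3.2.** Constants may now depend on the model. Take $\tau=2\lambda_J/3$ and rescale to $\tau=1$. Then $d\asymp J$. Put $w=x/\|x\|_\tau$ and $B=w\otimes w$. The coefficients of $w$ satisfy
$$w_j^2\asymp d^{-1}(j/d)^{-\beta}\le Kd^{-1}\max(\lambda_j,1). \tag{16}$$

*Step 1: the density of sample eigenvalues.* The nonzero eigenvalues of $\hat C$ are those of $\mathcal G=N^{-1}\sum_j\lambda_jz_jz_j^\top$, where $z_j\in\mathbb R^N$ collects the $j$th standardized scores. The matrix $\mathcal G'=N^{-1}\sum_j\lambda_{j+m}z_jz_j^\top$ has the law of $\mathcal G$ with its first $m$ terms deleted. Writing $n(u)$ and $n'(u)$ for their numbers of eigenvalues above $u$, we obtain $En'(u)\ge En(u)-m$.

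For $j\le8d$ we have $\lambda_{j+m}\le(1-\theta)\lambda_j$ with $\theta\asymp1/d$. When $\hat C$ is admissible, the part of $\mathcal G$ with $j>8d$ has norm at most $1/4$. Then $\mathcal G'\le(1-\theta)\mathcal G+\theta/4$, so $n'(u)\le n(u+\theta/4)$ for $u\ge1/2$. It follows that $E\{n(u)-n(u+\theta/4)\}\le m+1$. Since $J\ge\sqrt N$, every interval $\Delta\subset(1/2,3]$ of length at least $s$ satisfies
$$E\#\{j:\hat\lambda_j\in\Delta\}\le Kd|\Delta|. \tag{17}$$

*Step 2: every threshold is regular.* Let $\Pi$ project onto sample eigenvectors selected through their eigenvalues and ranks, with those eigenvalues at most $3$ whenever $\hat C$ is admissible. Symmetry of the scores makes $E\Pi$ diagonal in the basis $(v_j)$. By (16) and Lemma 4.1(a), up to a negligible term,
$$E\langle\Pi w,w\rangle\le Kd^{-1}E\operatorname{rank}\Pi. \tag{18}$$
Sum (17) and (18) over intervals of length $s$, and use Lemma 4.1(a) for the rest of the spectrum. This gives, for $s\le\eta\le1$,
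$$E\Gamma(t+is)\le K\ell d/N,\qquad ER_w(t+i\eta)\le K/\eta,\qquad D_t\le K.$$
Thus every $t\in[1,2]$ is $L$-regular for one fixed $L$, and $\varrho\le K$.

On $[1/2,3]$, the measure $J^{-1}\sum_j\delta_{\lambda_j}$ converges weakly to a measure with positive density. By (16), for each small fixed $h$ and large $N$, we have $\Sigma_h^2\ge K^{-1}\log(1/h)$ uniformly in $t$. Lemma 4.3(c) implies that $\sigma\to\infty$ uniformly.

*Step 3: from a threshold to a rank.* For admissible $A$, $|\lambda_j(A)-\lambda_j|\le\ell^{-3}\max(\lambda_j,1)$. Together with $\lambda_J=3/2$ and (5), this gives $E\operatorname{tr}g_1(A_\emptyset)>J>E\operatorname{tr}g_2(A_\emptyset)$. By continuity, choose $t$ with $E\operatorname{tr}g_t(A_\emptyset)=J$.

Put $U_I=d+\operatorname{tr}\{A_Ip_s(A_I-t)\}$. The sample eigenvalues outside $(1/2,3]$ contribute at most $KsN\le Kd$, so (17) gives $EU_\emptyset\le Kd$. At $z=t+is$, the proof of Lemma 4.1(d) shows that $\operatorname{tr}(C\operatorname{Im}G_{Ij})\le KU_{Ij}$. Also $\arg(1+q)\le2\operatorname{Im}q$ when $|q|\le1/2$. Hence (9) yields
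$$s\|U_I-U_{Ij}\|_2+\|\operatorname{tr}g_t(A_I)-\operatorname{tr}g_t(A_{Ij})\|_2\le\frac KN\|U_{Ij}\|_2 .$$
By (10), $\|U_I\|_2\le Kd$. Then (2) and (5) give $E|\operatorname{rank}\hat P_t-J|\le Kd/\sqrt N$. Applying (18) to $\Pi=|\hat P_{[J]}-\hat P_t|$ shows that
$$\sqrt N\,E|\langle(\hat P_{[J]}-\hat P_t)w,w\rangle|\le K.$$

By Lemma 4.3(a), the centered variable $\sqrt N\{\langle\hat P_{[J]}w,w\rangle-E\langle\hat P_{[J]}w,w\rangle\}$ therefore differs from $N^{-1/2}\sum m_i$ by a term bounded in $L^1$. Divide by $\sigma\to\infty$, and apply Lemma 4.3(b) and the Heyde–Brown bound. ∎

## References

Anderson, T.W., 1963. Asymptotic theory for principal component analysis. Ann. Math. Statist. 34, 122–148.

Bae, E., Polonik, W., 2026. First-order asymptotic expansions for spectral convergence of compact self-adjoint operators on general spectral subsets, with application to kernel Gram matrices. arXiv:2602.00999.

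Bai, Z.D., Miao, B.Q., Pan, G.M., 2007. On asymptotics of eigenvectors of large sample covariance matrix. Ann. Probab. 35, 1532–1572.

Chatterjee, S., 2009. Fluctuations of eigenvalues and second order Poincaré inequalities. Probab. Theory Related Fields 143, 1–40.

Costin, O., Lebowitz, J.L., 1995. Gaussian fluctuation in random matrices. Phys. Rev. Lett. 75, 69–72.

Dauxois, J., Pousse, A., Romain, Y., 1982. Asymptotic theory for the principal component analysis of a vector random function. J. Multivariate Anal. 12, 136–154.

Fan, Z., Ma, R., Paquette, E., Wang, Z., 2026. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

Hall, P., Hosseini-Nasab, M., 2006. On properties of functional principal components analysis. J. R. Stat. Soc. Ser. B 68, 109–126.

Heyde, C.C., Brown, B.M., 1970. On the departure from normality of a certain class of martingales. Ann. Math. Statist. 41, 2161–2165.

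Hörmann, S., Kidziński, Ł., 2015. A note on estimation in Hilbertian linear models. Scand. J. Stat. 42, 43–62.

Jirak, M., Wahl, M., 2023. Relative perturbation bounds with applications to empirical covariance operators. Adv. Math. 412, 108808.

Jirak, M., Wahl, M., 2024. Quantitative limit theorems and bootstrap approximations for empirical spectral projectors. Probab. Theory Related Fields 190. arXiv:2208.12871.

Koltchinskii, V., Lounici, K., 2016. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. Ann. Inst. Henri Poincaré Probab. Stat. 52, 1976–2013.

Koltchinskii, V., Lounici, K., 2017. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli 23, 110–133.

Ma, R., Misiakiewicz, T., 2026. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

Petrovich, J., Reimherr, M., 2017. Asymptotic properties of principal component projections with repeated eigenvalues. Statist. Probab. Lett. 130, 42–48.

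Reimherr, M., 2015. Functional regression with repeated eigenvalues. Statist. Probab. Lett. 107, 62–70.

Rio, E., 2009. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab. 22, 146–163.

Silverstein, J.W., 1990. Weak convergence of random functions defined by the eigenvectors of sample covariance matrices. Ann. Probab. 18, 1174–1194.

Wegner, F., 1981. Bounds on the density of states in disordered systems. Z. Phys. B 44, 9–15.

Yang, F., 2020. Linear spectral statistics of eigenvectors of anisotropic sample covariance matrices. arXiv:2005.00999.
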